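\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\BF}{BF_{10}}

\title{Exact and Optimal Convergence Rates for Bayes Factors Based on Test Statistics with Arbitrary Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rates of Bayes factors based on $z$, $t$, $\chi^2$ and $F$ statistics and moment priors when the degrees of freedom, the prior order and the prior scale vary arbitrarily with the sample size. We give a necessary and sufficient condition for consistency, and we identify the rates at which a consistent Bayes factor, under any prior, can accumulate evidence for a true null hypothesis. Once negative orders are admitted, moment priors attain all of these rates in closed form, together with the optimal exponent under every fixed alternative. Examples include sparse multinomial data and the analysis of variance with many groups.
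\end{abstract}

\section{Introduction}

Bayes factors based on test statistics (BFBOTs) were proposed by \citet{J05} and developed into Bayes factor functions by \citet{J23}. \citet{DSJ} (hereafter DSJ) obtained closed forms for them under moment priors of order $r\ge0$. For fixed $r$, fixed numerator degrees of freedom $k$, and denominator degrees of freedom proportional to the sample size $n$, DSJ give the bounds $\BF=O_p(n^{-r-k/2})$ under the null hypothesis and $BF_{01}=O_p(e^{-Cn})$, with $C$ unspecified, under the alternative. Inverse-moment priors give faster null rates in fixed dimension \citep{JR10}. For BFBOTs with fixed $k$, \citet{DGSJ} obtained $O_p(e^{-C\sqrt n})$ with such priors, but without a closed form. In linear models of growing dimension, consistency is known to depend on the prior: it can be achieved with suitable scale mixtures \citep{BGM}, but fails near the null for several default priors \citep{MGC,MST}.

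This article removes the restrictions on the degrees of freedom and hyperparameters, and replaces the bounds of DSJ by exact rates. We then find the best rates available to \emph{any} sequence of priors, and show that moment priors attain them under both hypotheses at once. This requires enlarging the family. Priors centered on a fixed effect with $r\ge0$ can be consistent only if $k=o(n)$, whereas negative orders give consistent $\chi^2$ tests throughout the range $k=o(n^2)$.

Our main tool is an elementary approximation of the calibrated Laplace type introduced by \citet{BW}, who showed that the relative error of such approximations is bounded in important cases. We prove an explicit bound that is uniform in the parameters as well as the argument. The proof uses a Riccati equation, a standard device for bounding ratios of hypergeometric functions \citep[e.g.,][]{Segura}. Related bounds for Kummer's function appear in \citet{KK}.

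\section{BFBOTs and moment priors with arbitrary degrees of freedom}

We treat the four tests together, using the following notation.
\begin{itemize}
\item For $f\sim F_{k,m}(\lambda)$, put $T=kf/2$ and $\mu=\lambda/2$. For $h\sim\chi^2_k(\lambda)$, put $T=h/2$, $\mu=\lambda/2$ and $m=\infty$. Two-sided $t$ and $z$ tests are the cases $k=1$, with $T=t^2/2$ or $z^2/2$ and $\mu=\lambda^2/2$. The null hypothesis is $\mu=0$.
\item $c=k/2$, $d=m/2$, $b=c+d$ and $\beta=d/b$. When $m=\infty$, expressions are read as limits as $d\to\infty$.
\item The moment prior with hyperparameters $(\tau^2,r)$ gives $\mu$ a gamma distribution with shape $a=c+r$ and scale $\tau^2$. Its mean is $M=a\tau^2$, and $p=\tau^2/(1+\tau^2)$.
\item $A\asymp B$ means that $A/B$ is bounded away from $0$ and $\infty$, and $\asymp_p$ means that this holds in probability.
\end{itemize}
We assume only that $a\ge\min(1,c)$. This includes every prior in DSJ and, for $k>2$, also negative orders. The prior density vanishes at $\mu=0$ whenever $a>1$, whatever the sign of $r$. Rates are expressed through
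\[
I(t)=\frac{\beta t^2}{c+t},\qquad
K(t)=b\log\Big(1+\frac tb\Big)-c\log\Big(1+\frac tc\Big),\qquad
H(t)=I(t)\log\Big(2+\frac tb\Big).
\]

The closed form of DSJ remains valid for negative orders:
\begin{equation}\label{bf}
\BF=(1+\tau^2)^{-a}\,{}_2F_1\Big(a,b;c;\frac{pT}{T+d}\Big),
\end{equation}
which becomes $(1+\tau^2)^{-a}{}_1F_1(a;c;pT)$ when $m=\infty$.\footnote{The two-sided $t$ entry in Table 1 of the arXiv version of DSJ has an additional term that is odd in $t$. That term arises from the integral of an odd function and should be zero.} Let $v$ be the positive root of the quadratic equation
\begin{equation}\label{root}
v(v+c)=pT\,\frac{v+b}{T+d}\,(v+a),
\end{equation}
and define
\[
w=K(v)-a\log\frac{a+M}{a+v},\qquad D=1-\frac{r\beta}{a}\Big(\frac v{c+v}\Big)^2 .
\]

\begin{theorem}[Elementary approximation]\label{t1}
For all $k,m,a,\tau^2$ and $T>0$,
\[
\big|\log\BF-w+\tfrac12\log D\big|\le
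\begin{cases}1/c,& r\ge0,\\ 9/(2a),& r<0.\end{cases}
\]
\end{theorem}

In the remaining theorems, $k,m,a,\tau^2$ and the true value of $\mu$ are arbitrary sequences indexed by $n\to\infty$, except as stated. Write $v_\mu,w_\mu,D_\mu$ for the values of $v,w,D$ at $T=c+\mu$, and put
\[
\sigma^2=\frac{c+2\mu}{(c+\mu)^2}+\frac1d,\qquad s=\frac{\sigma v_\mu d}{b+\mu}.
\]

\begin{theorem}[Sampling distribution]\label{t2}
We have $\log\BF=w_\mu-\frac12\log D_\mu+O_p(1+s)$. If $\sigma\to0$ and $s\to\infty$, the remainder divided by $s$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{theorem}[True null hypotheses]\label{t3}
Let $\mu=0$, $R=-w_0$ and $I=I(M)$.
\begin{enumerate}
\item[(a)] $\frac16\,a\log(1+I/a)\le R\le a\log(1+I/a)$.
\item[(b)] If $I$ is bounded, then $\log\BF=O_p(1)$. If $I\to\infty$, then $-\log\BF\asymp_pR$. If in addition $m\to\infty$ or $a=o(I)$, then $-\log\BF/R\to1$ in probability.
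\item[(c)] If $I\ge a$, then, with $a'=a/\beta$,
\[
\log\BF=-a\log\frac{M}{\sqrt{a'(a'+c)}}+O_p(a).
\]
\end{enumerate}
\end{theorem}

A fixed standardized effect corresponds to $\mu=\gamma n$ with $\gamma>0$ fixed, and a prior centered on a fixed effect has $M\asymp n$. We say that a sequence of Bayes factors \emph{detects all fixed effects} if $\BF\to\infty$ in probability for every $\gamma>0$. Put $I_n=I(n)$, so that
\[
I_n\asymp\frac{m}{k+m}\cdot\frac{n^2}{k+n}.
\]

\begin{theorem}[True alternative hypotheses]\label{t4}
Let $\mu=\gamma n$. Then $K(\mu)\asymp d\log(1+I_n/d)$, and the following hold.
\begin{enumerate}
\item[(a)] For every sequence of proper priors on $\mu$, $\log\BF\le K(\mu)+O_p\{1+K(\mu)^{1/2}\}$. In particular, no prior detects a fixed effect unless $I_n\to\infty$.
\item[(b)] For moment priors with $M\asymp n$,
\[
\log\BF=K(\mu)+O_p\{1+K(\mu)^{1/2}+\min(a,d,I_n)\}.
\]
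\item[(c)] Moment priors with $M\asymp n$ detect all fixed effects if and only if
\begin{equation}\label{iff}
\min(k+2r,\;m)=o(I_n).
\end{equation}
In that case $\log\BF/K(\gamma n)\to1$ for every $\gamma>0$, and $\BF\to0$ under the null hypothesis, both in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal rates]\label{t5}
Let $\rho_n\to\infty$. There is a sequence of proper priors on $\mu$ that detects all fixed effects and satisfies $\BF=O_p(e^{-\rho_n})$ under the null hypothesis if and only if
\[
\rho_n=o\{H(n)\}.
\]
When this holds, the moment prior with
\[
a=\max(1,\rho_n),\qquad M=n\max\Big[1,\ \{\rho_n/H(n)\}^{1/2}\log(2+n/b)\Big]
\]
has both properties, and also satisfies $\log\BF/K(\gamma n)\to1$ in probability for every $\gamma>0$.
\end{theorem}

If $n=O(k+m)$, the prior in Theorem~\ref{t5} has $M=n$ for large $n$. Theorems~\ref{t3}--\ref{t5} also hold for one-sided $z$ and $t$ tests, with true effects in the hypothesized direction. Table~\ref{tab} lists the principal cases. Its first row shows that the null rate of DSJ is exact. Proofs are given in the Supplemental Material.

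\begin{table}[t]
\centering\small
\caption{Summary of rates. The two middle columns give exact orders for moment priors with fixed $a=k/2+r$ and $M\asymp n$. The last column gives the null exponents attainable by any prior that detects all fixed effects.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Degrees of freedom & $\log\BF$ under $H_1$ & $\BF$ under $H_0$ & Attainable $\rho_n$\\
\midrule
$k$ fixed, $n=O(m)$ & $n$ & $n^{-a}$ & $o(n)$\\
$k=o(n^2)$, $m=\infty$ & $\frac{n^2}{n+k}$ & $(\sqrt k/n)^{a}$ & $o\big(\frac{n^2}{n+k}\big)$\\
$k\asymp n$, $m=O(n)$, $m\to\infty$ & $m$ & $m^{-a/2}$ & $o(m)$\\
$k+m=o(n)$ & $m\log\frac n{k+m}$ & $\big\{\frac{k(k+m)}{mn^2}\big\}^{a/2}$ & $o\big(\frac{nm}{k+m}\log\frac n{k+m}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Choice of prior hyperparameters}

DSJ choose $\tau^2$ so that the prior mode of $\lambda$ falls at a hypothesized value. If that value corresponds to $\mu^*\asymp n$, their rule gives $\tau^2=\mu^*/(a-1)$ for $\chi^2$ and $F$ tests and $\tau^2=\mu^*/(a-\frac12)$ for $z$ and $t$ tests. For $a\ge2$ we then have $\mu^*\le M\le2\mu^*$, so Theorems~\ref{t3} and~\ref{t4} apply at each point of a Bayes factor function.

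The theorems suggest keeping this rule but specifying $a$ instead of $r$. The prior coefficient of variation of $\mu$ is $a^{-1/2}$, so requiring $r\ge0$ forces a very precise prior when $k$ is large. Indeed, $r\ge0$ implies $\min(a,d)\ge c\beta$. Condition \eqref{iff} then requires $c=o\{n^2/(c+n)\}$, that is, $k=o(n)$. By contrast, a fixed $a\ge2$ satisfies \eqref{iff} whenever $I_n\to\infty$, and so gives a consistent test whenever any prior does.

Larger values of $a$ strengthen the evidence for a true null. Suppose that $n=O(k+m)$ and $I_n\to\infty$, and take $a\asymp I_n^{1/2}$. The null exponent is then of order $I_n^{1/2}\log I_n$, while the last term in Theorem~\ref{t4}(b) is no larger in order than the sampling error.

\section{Examples}

\emph{The one-sample $t$ test.} For a standardized effect $\omega\ne0$ we have $\mu=n\omega^2/2$ and $b=n/2$. If $M\asymp n$, Theorem~\ref{t4} shows that all fixed effects are detected exactly when $r=o(n)$, and then $n^{-1}\log\BF\to\frac12\log(1+\omega^2)$. This identifies the exponent that DSJ leave unspecified.

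\emph{Analysis of variance with two observations per group.} Here $k=n/2-1$ and $m=n/2$. Every moment prior with $r\ge0$ and $M\asymp n$ misses some fixed effects. Every choice with $a=o(n)$ detects them all, with $n^{-1}\log\BF\to\frac12\log(1+2\gamma)-\frac14\log(1+4\gamma)$.

\emph{Sparse multinomial data.} The proofs of Theorems~\ref{t3} and~\ref{t4} use the law of $T$ only through
\begin{equation}\label{conc}
\delta:=\log\{T/(c+\mu)\}=O_p(\sigma),
\end{equation}
so $T$ need not have exactly a non-central distribution. Let $h$ be Pearson's statistic for testing that $k+1$ cells are equally likely, with $k\to\infty$. Suppose that the cell probabilities satisfy $\max p_i=O(1/k)$ and that $\Delta=(k+1)P_2-1$ is fixed, where $P_j=\sum p_i^j$. If $Z$ counts the pairs of observations that share a cell, then $h=(k+1)(1+2Z/n)-n$ and
\[
EZ=\tbinom n2P_2,\qquad \operatorname{Var}Z=\tbinom n2(P_2-P_2^2)+n(n-1)(n-2)(P_3-P_2^2).
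\]
Also $(k+1)^2(P_3-P_2^2)\le\sum p_i\{(k+1)p_i-1\}^2=O(\Delta)$. Thus $Eh=k+(n-1)\Delta$ and $\operatorname{Var}h=O(k+n\Delta)$, and Chebyshev's inequality gives \eqref{conc} with $\mu=(n-1)\Delta/2$. With fixed $a$ and $M\asymp n$, the Bayes factor \eqref{bf} is therefore consistent exactly when $k=o(n^2)$, even if almost all cells are empty. This agrees with the threshold for minimax tests of uniformity \citep{Pan}.

For a numerical illustration, take $k=10{,}000$ and $h=10{,}800$, about $5.7$ standard deviations above the null mean, and place the prior mode at $\lambda=2000$. The choice $r=1$ gives $\tau^2=0.2$ and $\log\BF=-11.6$, which strongly favors the null. The choice $a=5$ gives $\tau^2=250$, $v=439.65$, $w=13.08$ and $D=7.53$. By Theorem~\ref{t1}, $\log\BF$ then lies between $11.1$ and $13.0$.

\section{Discussion}

The closed form \eqref{bf} entails no loss in rate. For any degrees of freedom, a null rate that is compatible with detecting all fixed effects is attained by a moment prior, and the same prior attains the best possible exponent under each fixed alternative. When $k$ is comparable to or larger than $n$, that prior must have negative order.

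These results concern a single test statistic. They do not address the estimation of $r$ from replicated experiments. We have also not tried to optimize the numerical constants in Theorems~\ref{t1} and~\ref{t3}(a).

\clearpage
\section*{Supplemental Material: proofs of the theorems}

We write the proofs for $d<\infty$. The deterministic identities and inequalities pass to the limit $d\to\infty$ with $T$ fixed, and the probabilistic steps apply to $d=\infty$ as written. Put
\[
y=\frac T{T+d},\qquad y_t=\frac{c+t}{b+t},\qquad J(t)=tK'(t)=\frac{dt^2}{(b+t)(c+t)},
\]
so that $y=y_t$ when $T=c+t$. By the Poisson mixture representation of the non-central $F$ distribution, the likelihood ratio of $\mu$ against $0$ is
\begin{equation}\label{lr}
e^{-\mu}\sum_{j\ge0}\frac{\mu^j}{j!}\frac{(b)_j}{(c)_j}y^j=e^{-\mu}E\exp\big(2U\sqrt{\mu yG_b}\big).
\end{equation}
Here $G_b$ is a standard gamma variable with shape $b$, and $U$ is one coordinate of an independent uniform point on the unit sphere of $\mathbb R^k$. The equality follows from $EU^{2j}=(\frac12)_j/(c)_j$ and $(2j)!=4^jj!(\frac12)_j$. Termwise integration against the gamma prior gives \eqref{bf}, as in DSJ. The two sides of \eqref{lr} also show that, for \emph{any} prior, $\log\BF$ is a nondecreasing and convex function of $\sqrt y$ (of $\sqrt T$ if $d=\infty$).

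\begin{lemma}\label{l1}
The functions $I,J,K$ are increasing. For $g\ge1$, replacing $t$ by $gt$ multiplies each by at most $g^2$, and multiplies $I$ by at least $g$. With absolute implied constants,
\[
J/2\le K\le I,\qquad J\asymp\min(I,d),\qquad K\asymp d\log(1+I/d)\asymp H/(1+t/b).
\]
Moreover, $y_t/y_0\le2+8K(t)$ and $|\log D|\le\log\{2+8K(v)\}$.
\end{lemma}

\begin{proof}
The scaling properties are immediate for $I$ and $J$, and follow for $K$ from $K(t)=\int_0^1J(ut)\,du/u$. Since $u^2J(t)\le J(ut)\le I(ut)\le uI(t)$, this integral also gives $J/2\le K\le I$. If $t\le b$, then $I/2\le J\le I\le d$. If $t\ge b$, then $d/4\le J\le d$, $I\asymp dt/b$, and $K(t)=K(b)+\int_b^tJ(u)\,du/u\asymp d\{1+\log(t/b)\}$. The stated orders follow.

Next, $y_t/y_0-1=dt/\{c(b+t)\}$. This is at most $1$ if $t\le c$, and at most $4J(t)\le8K(t)$ if $t\ge c$, because $c\ge\frac12$. If $r\ge0$, then $1\ge D\ge1-\beta v/(c+v)=y_0/y_v$. If $r<0$, then $|r|/a\le c$, so $1\le D\le1+c\beta v^2/(c+v)^2\le1+J(v)$.
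\end{proof}

\subsection*{Elementary approximation}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $x=py$, $F(x)={}_2F_1(a,b;c;x)$ and $\Phi=a\log(1+v/a)+K(v)$. The quantity to be bounded is $\mathcal E=\log F-\Phi+\frac12\log D$. Put
\[
\theta=\frac v{c+v},\quad \alpha=1-\frac ca,\quad \kappa=\alpha\beta,\quad
N=\frac{(1-\theta)(1-\kappa\theta)}D,\quad S=\frac{cD}{(1-\alpha\theta)(1-\beta\theta)},
\]
so that $D=1-\kappa\theta^2$. Primes denote derivatives in $\theta\in[0,1)$. Equation \eqref{root} gives
\begin{equation}\label{ids}
x=\frac{(1-\alpha)(1-\beta)\theta}{(1-\alpha\theta)(1-\beta\theta)},\qquad
1-x=\frac{NS}c,\qquad (\log x)'=\frac S{c\theta},\qquad \frac{d\Phi}{d\log x}=v .
\end{equation}
It also gives the factorization
\[
Q(t):=t(t+c)-x(t+a)(t+b)=(1-x)(t-v)(t+\bar v),
\]
where $\bar v=c/(1-\kappa\theta)$ and $v+\bar v=c/N$.

Let $A_j$ be the $j$th term of the series for $F$, and regard $j$ as a random variable with probabilities $A_j/F$. Its mean is $u=d\log F/d\log x$, and its variance is $V=du/d\log x$. Summing the recurrence
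\begin{equation}\label{rec}
(j+1)(j+c)A_{j+1}=x(j+a)(j+b)A_j
\end{equation}
yields $Q(u)=u-(1-x)V$. By \eqref{ids}, $(1-x)V=\theta Nu'$. Since $v=c\theta/(1-\theta)$, we have $\theta Nv'=v(1-\kappa\theta)/D$. Hence $\eta=u-v$ satisfies
\begin{equation}\label{ric}
\theta N\eta'+(1-x)\eta^2+(S-1)\eta=c\kappa\theta^2/D .
\end{equation}
Now $\mathcal E(0)=0$, and by \eqref{ids} and \eqref{ric},
\[
c\,\mathcal E'=\frac{S\eta}\theta-\frac{c\kappa\theta}D=\frac{\eta-(1-x)\eta^2}\theta-N\eta'.
\]
Integrating by parts and using the identity $1+\theta N'=N(1+\kappa\theta^2)/D$, we obtain
\begin{equation}\label{err}
c\,\mathcal E=-N\eta+\int_0^\theta\frac{N\eta}\theta\Big(\frac{1+\kappa\theta^2}D-\frac{S\eta}c\Big)d\theta .
\end{equation}
We will use
\begin{equation}\label{two}
\frac{\theta N}D\le\frac14,\qquad \int_0^1\frac ND\,d\theta=\frac12 .
\end{equation}
The first holds because $1-\theta$ and $\theta-\kappa\theta^2$ have sum $D$. The second follows from the antiderivative $\{\theta-(1+\kappa)\theta^2/2\}/D$.

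If $\kappa=0$, then $F=(1-x)^{-b}$ and $\eta=\mathcal E=0$. Otherwise, $\eta$ is analytic and vanishes at $0$, so \eqref{ric} gives $\eta=c\kappa\theta^2/(c+1)+O(\theta^3)$. At any positive zero of $\eta$, \eqref{ric} shows that $\eta'$ has the sign of $\kappa$. Hence $\eta$ has the sign of $\kappa$ throughout $(0,1)$.

\emph{The case $r>0$.} We claim that $\eta\le\theta$. Since $c\ge\frac12$ and $b\ge1$, we have $(1-\beta\theta)/c=(1-\theta)/c+\theta/b\le2-\theta<1/\theta$. Therefore
\[
S=\frac c{1-\beta\theta}+\frac{c\alpha\theta}{1-\alpha\theta}>\theta+\frac{c\kappa\theta}D .
\]
Also $S\ge c$, so $N+(1-x)\theta\ge N(1+\theta)\ge1-\theta$. At a first positive point with $\eta=\theta$ we would have $\eta'\ge1$. The left side of \eqref{ric} would then be at least $\theta\{N+(1-x)\theta+S-1\}>c\kappa\theta^2/D$, a contradiction. This proves the claim.

By \eqref{two}, the positive term in \eqref{err} is at most $\int_0^12N/D=1$. The two negative terms are at most $\frac14$ and $\int_0^1(1-x)\theta\,d\theta\le\frac12$ in absolute value. Thus $|\mathcal E|\le1/c$.

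\emph{The case $r<0$.} Here $1\le a<c$ and $u\le v$. The sequence $\psi_j=x(j+b)/(j+c)$ is decreasing, and \eqref{rec} gives $E\{(j+a)\psi_j\}=u$ and $E\{j(j+a)\psi_j\}=E\{j(j-1)\}$. Chebyshev's association inequality, with weights $(j+a)A_j$, gives
\[
(u+a)E\{j(j-1)\}\le uE\{j(j+a)\},
\]
that is, $V\le u+u^2/a$. Consequently $-Q(u)\le(1-x)u^2/a$, and $|\eta|\le u^2/\{a(u+\bar v)\}$. It follows that $u\ge v/2$ and, since $\alpha\le\kappa<0$, that
\begin{equation}\label{b1}
|\eta|\le\frac{v^2N}{ac}\le\frac{c\theta}{aD}\cdot\frac{1-\alpha\theta}{1-\theta}=\frac{c\theta}{aD}\Big(1+\frac va\Big).
\end{equation}
Next divide \eqref{rec} by $j+a$, sum, and apply Jensen's inequality. With $0/0=0$,
\[
x(u+b)=u+(c-a)E\frac j{j+a-1}\le u+\frac{(c-a)u}{u+a-1}.
\]
Hence $-Q(u)\le(c-a)u/(u+a-1)\le c$. Because $u\ge v/2$, we also have $-Q(u)\ge S|\eta|/2$. Therefore
\begin{equation}\label{b2}
|\eta|\le\frac{2c}S\le\frac{2(1-\alpha\theta)}D=\frac{c\theta}{aD}\Big(2+\frac{2a}v\Big).
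\end{equation}
Using \eqref{b1} for $v\le2a$ and \eqref{b2} otherwise gives $|\eta|\le3c\theta/(aD)$. By \eqref{b2}, the bracket in \eqref{err} lies in $[-1,3]$. Finally, \eqref{two} gives $-9/(2a)\le\mathcal E\le9/(4a)$.
\end{proof}

\subsection*{Sampling distribution}

\begin{proof}[Proof of Theorem~\ref{t2}]
Write $T=X/Y$, where $2X\sim\chi^2_k(2\mu)$ and $Y=G_d/d$ are independent ($Y=1$ if $d=\infty$). The variables $X/(c+\mu)$ and $Y$ have mean $1$, and their variances sum to $\sigma^2$. The variable $X$ is asymptotically normal if $c+\mu\to\infty$. If $c+\mu$ is bounded, its subsequential limits have positive densities on $(0,\infty)$. The same dichotomy holds for $Y$ in terms of $d$. Passing to subsequences proves \eqref{conc}, and shows that $\delta/\sigma\to N(0,1)$ if $\sigma\to0$. It also shows that
\begin{equation}\label{med}
P(T\le c+\mu)\ \text{ and }\ P(T\ge c+\mu)\ \text{ are bounded away from }0.
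\end{equation}
We record that
\begin{equation}\label{sig}
\sigma^2\le\frac1{c\beta}\le4,\qquad \sigma^2\le\frac{2(b+\mu)}{d(c+\mu)} .
\end{equation}

Regard $y,v,w,D$ as functions of $\delta$. Since $d\log x/d\delta=1-y\le1-x$, the preceding proof gives
\[
\frac{dw}{d\delta}=v(1-y),\qquad 0\le\frac{d\log(v+c)}{d\delta}\le\frac{\theta(1-\kappa\theta)}D\le1 .
\]
Also $d\log(1-y)/d\delta\in[-1,0]$. Thus $dw/d\delta$ is the difference of $(v+c)(1-y)$ and $c(1-y)$, each of which has logarithmic derivative in $[-1,1]$. Integrating,
\begin{equation}\label{tay}
|w-w_\mu-v_\mu(1-y_\mu)\delta|\le(v_\mu+2c)(1-y_\mu)\,\delta^2e^{|\delta|}=O_p(1+\sigma s).
\end{equation}
The last step uses $s=\sigma v_\mu(1-y_\mu)$ and the bound $c(1-y_\mu)\sigma^2\le2$ from \eqref{sig}.

Finally, $|d\log D/d\delta|\le2|\kappa|\theta(1-\theta)/D$. This is at most $1$ if $\kappa\ge0$, and at most $|\kappa|^{1/2}\le(c\beta)^{1/2}\le1/\sigma$ if $\kappa<0$. So $\log D=\log D_\mu+O_p(1)$, and Theorem~\ref{t1} yields
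\[
\log\BF=w_\mu-\tfrac12\log D_\mu+s\delta/\sigma+O_p(1+\sigma s).
\]
Both assertions follow.
\end{proof}

The next lemma describes the effect of centering the prior away from the true value.

\begin{lemma}\label{l2}
Fix $a$ and $\mu$, and write $v=v_\mu$. Then
\begin{equation}\label{key}
L:=-\frac{\partial w_\mu}{\partial\log M}=\frac{a(M-v)}{a+M}=\frac{dv(v-\mu)}{(b+v)(c+\mu)} .
\end{equation}
The root $v$ lies between $\mu$ and $M$, and $w_\mu=K(\mu)$ at $M=\mu$. If $\mu\le M/8$, then
\begin{equation}\label{mis}
w_\mu\le K(\mu)-\frac1{50}\min\Big\{a,\ \frac{b\,I(M)}{b+\mu}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $w=\Phi-a\log(1+\tau^2)$, \eqref{ids} gives $\partial w_\mu/\partial\log M=v(1-p)-ap$. This is the first expression in \eqref{key}. Equation \eqref{root} can be written as $M(a+v)/\{v(a+M)\}=y_v/y_\mu$, and subtracting $1$ from both sides gives the second. Thus $M-v$ and $v-\mu$ have the same sign. The next two claims follow, by continuity if $\mu=0$.

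For \eqref{mis}, let the prior mean $M'$ run from $\mu$ to $M$. Then $L\ge0$ throughout. Suppose that $M'\ge M/2$. If $v\le M'/2$, the first expression gives $L\ge\min(a,M)/8$, and $M\ge I(M)$. If $v>M'/2$, then $v>M/4\ge2\mu$, and the second expression gives
\[
L\ge\frac{dM^2}{32(b+M)(c+\mu)}\ge\frac{dM^2}{32(b+\mu)(c+M)}=\frac{b\,I(M)}{32(b+\mu)} .
\]
Integrate with respect to $\log M'$ and use $(\log2)/32>1/50$.
\end{proof}

\subsection*{Rates of convergence under the null hypothesis}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $v=v_0$ and $q=(M-v)/(a+v)$. By \eqref{key},
\[
L=\frac{aq}{1+q}=\frac{dv^2}{c(b+v)},\qquad R=a\log(1+q)-K(v).
\]
We have $K(t)\le dt^2/\{2c(b+t)\}$ for all $t\ge0$, because comparing derivatives reduces this to $2c(b+t)\le(2b+t)(c+t)$. Hence $K(v)\le L/2$. As $L\le a\log(1+q)$, it follows that
\begin{equation}\label{Rq}
\tfrac12a\log(1+q)\le R\le a\log(1+q),\qquad L\le\min(a,2R).
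\end{equation}
Put $\ell=M/(1+q)=v+L=vb(c+v)/\{c(b+v)\}$. Substitution gives
\[
\frac{I(\ell)}L=\frac{b(c+v)^2}{b(c^2+cv+v^2)+c^2v}\in[1,\tfrac43].
\]
By Lemma~\ref{l1}, $aq\le I\le\frac43aq(1+q)$. Thus $1+q\le1+I/a\le(1+q)^3$, and \eqref{Rq} proves (a).

Under the null, $s^2=\beta v^2/c=L(1+v/b)$. If $v\ge b$, then $L\ge dv/(2b)$, so in all cases $s^2\le2L+2L^2/d$. Also $|\log D_0|\le\log(2+4L)$. Theorem~\ref{t2} therefore gives
\begin{equation}\label{null}
\log\BF=-R+O_p\big(1+\sqrt L+L/\sqrt d\big).
\end{equation}

If $I\ge a$, then $q\ge\frac12$, so $I(\ell)\asymp L\asymp a$. This means that $\ell^2\asymp a'(c+\ell)$, and hence that $\ell^2\asymp a'(a'+c)$. Since $R=a\log(M/\ell)+O(a)$, \eqref{null} proves (c).

By (a) and $a\ge\frac12$, we have $\frac1{12}\log(1+2I)\le R\le I$, and $a=o(I)$ implies $a=o(R)$. So \eqref{Rq} and \eqref{null} prove the first and last assertions of (b), and show that $\log\BF=O_p(R)$ whenever $I\to\infty$. By passing to subsequences, it remains to bound $-\log\BF$ below when $d$ is bounded, $I\to\infty$ and $I=O(a)$.

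In that case $M/c\ge I/d\to\infty$. Fix $t>0$, and note that $K(tc)\le I(tc)\le dt$. On the event $T\le c+tc$, monotonicity in $T$, Theorem~\ref{t1}, Lemma~\ref{l1} and \eqref{mis} with $\mu=tc$ give, for large $n$,
\[
\log\BF\le dt-\tfrac1{50}\min\{a,I/(1+t)\}+\log(2+8I)+5 .
\]
The right side is eventually below a negative constant times $I$, and $I\ge R$. The event has probability arbitrarily close to $1$ when $t$ is large, which completes the proof.
\end{proof}

\subsection*{Rates of convergence under the alternative hypothesis}

\begin{proof}[Proof of Theorem~\ref{t4}]
The order of $K(\mu)$ is given by Lemma~\ref{l1}. In particular, $K(\mu)\to\infty$ if and only if $I_n\to\infty$.

(a) By \eqref{lr}, the Bayes factor of any prior at $T=c+t$, $t\ge0$, is at most $\sup_j\prod_{i<j}(y_t/y_i)$. Since $y_i$ increases with $i$, the logarithm of this supremum is at most
\[
\log(y_t/y_0)+\int_0^t\log(y_t/y_u)\,du=\log(y_t/y_0)+K(t).
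\]
Thus, for every prior,
\begin{equation}\label{env}
\log\BF(c+t)\le K(t)+\log\{2+8K(t)\}.
\end{equation}
By monotonicity, the right side with $t=\hat\mu:=\max(T-c,0)$ bounds $\log\BF(T)$. As a function of $\delta$, $K(\hat\mu)$ has derivative $\hat\mu(1-y)$, and $\log(\hat\mu+c)$ has slope in $[0,1]$. The derivation of \eqref{tay} therefore applies with $\hat\mu$ in place of $v$, and gives $K(\hat\mu)=K(\mu)+O_p\{1+\sigma\mu(1-y_\mu)\}$. By \eqref{sig}, $\{\sigma\mu(1-y_\mu)\}^2\le2J(\mu)\le4K(\mu)$. This proves (a).

(b) For all prior means between $\mu$ and $M$, Lemma~\ref{l2} gives $v_\mu\asymp n$. Hence $s^2=O\{J(\mu)\}$ and $K(v_\mu)\asymp K(\mu)$. Theorem~\ref{t2} and Lemma~\ref{l1} yield
\begin{equation}\label{alt}
\log\BF=w_\mu+O_p\{1+K(\mu)^{1/2}\}.
\end{equation}
Over the same range, the two expressions in \eqref{key} are $O(a)$ and $O\{J(\mu)\}$, respectively. Integrating from $\mu$ to $M$ gives $w_\mu=K(\mu)+O\{\min(a,d,I_n)\}$.

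(c) Condition \eqref{iff} says that $\min(a,d)=o(I_n)$, and it implies $I_n\to\infty$. Under this condition, every subsequence has a further subsequence on which either $I_n/d\to\infty$, or $I_n=O(d)$ and $a=o(I_n)$. In the first case $d=o\{K(\mu)\}$. In the second, $K(\mu)\asymp I_n$ and so $a=o\{K(\mu)\}$. Part (b) gives $\log\BF/K(\mu)\to1$, and Theorem~\ref{t3} gives $\BF\to0$ under the null.

Conversely, suppose that all fixed effects are detected but that $\min(a,d)\ge\varepsilon I_n$ along a subsequence, for some $\varepsilon>0$. By (a), $I_n\to\infty$. Take $\gamma<1$ so small that $\mu\le M/8$. Then $K(\mu)\le\gamma I_n$ and $bI(M)/(b+\mu)\ge J(M)\asymp\min(I_n,d)$. Along the subsequence, \eqref{mis} gives $w_\mu\le(\gamma-\varepsilon')I_n$, where $\varepsilon'>0$ does not depend on $\gamma$. For $\gamma<\varepsilon'$, \eqref{alt} shows that $\BF\to0$ along this subsequence, a contradiction.
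\end{proof}

\subsection*{Optimal rates}

\begin{proof}[Proof of Theorem~\ref{t5}]
\emph{Necessity.} Suppose that a sequence of priors has both properties. Fix $\gamma\le\frac12$ and let $\mu=\gamma n$. By Theorem~\ref{t4}(a), $K(\mu)\to\infty$. Monotonicity in $T$ and \eqref{med} turn the two properties into deterministic bounds, valid for large $n$:
\[
\log\BF(c+\mu)\ge0,\qquad \log\BF(c)\le-\rho_n+O(1).
\]
Convexity in $\sqrt y$ and the first bound give $-\log\BF(c)\le\zeta\log\BF(c+2\mu)$, where
\[
\zeta=\frac{\sqrt{y_\mu}-\sqrt{y_0}}{\sqrt{y_{2\mu}}-\sqrt{y_\mu}}
=\frac{b+2\mu}b\cdot\frac{\sqrt{y_{2\mu}}+\sqrt{y_\mu}}{\sqrt{y_\mu}+\sqrt{y_0}}\le3\Big(1+\frac{2\mu}b\Big),
\]
because $y_{2\mu}\le2y_\mu$. By \eqref{env} and Lemma~\ref{l1}, there is an absolute constant $C$ such that, for large $n$,
\[
\rho_n-O(1)\le6(1+2\mu/b)K(2\mu)\le CH(2\gamma n)\le2C\gamma H(n).
\]
Since $\gamma$ is arbitrary, $\rho_n=o\{H(n)\}$.

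\emph{Sufficiency.} Put $\varepsilon_n=\rho_n/H(n)\to0$, $\Lambda_n=\log(2+n/b)$ and $g_n=M/n=\max(1,\varepsilon_n^{1/2}\Lambda_n)$. Then $I(M)\ge g_nI_n\ge\varepsilon_n^{-1/2}\rho_n$, so $a=o\{I(M)\}$. By Theorem~\ref{t3}, $-\log\BF/\rho_n\to\infty$ in probability under the null.

Now let $\mu=\gamma n$. Along the indices with $g_n=1$ we have $a=o(I_n)$, and Theorem~\ref{t4}(c) applies. Along the other indices, $\Lambda_n\to\infty$, $g_n=o(\Lambda_n)$ and $K(\mu)\asymp d\Lambda_n$. At any prior mean $M'$, \eqref{key} gives $|L|\le d\max(1,M'/\mu)$. Integrating from $\mu$ to $M\ge n$ shows that $w_\mu=K(\mu)+O(dg_n)$. Since $v_\mu=O(g_n\mu)$, we also have $s=O(dg_n)$ and $K(v_\mu)=O\{g_n^2K(\mu)\}$, whence $|\log D_\mu|=O\{\log K(\mu)\}$. Each of these errors is $o\{K(\mu)\}$, and Theorem~\ref{t2} gives $\log\BF/K(\mu)\to1$.
\end{proof}

\subsection*{One-sided $z$ and $t$ tests}

For $k=1$ and $\lambda>0$, the likelihood ratio of the signed statistic is the right side of \eqref{lr} with $U$ replaced by the sign of the statistic. For any prior on $\mu$, the one-sided Bayes factor therefore satisfies $\BF^+\le2\BF$, and $\BF^+\ge\BF$ when the statistic is positive. The statistic is positive with probability tending to $1$ under a fixed positive effect. Under the null, its sign is symmetric and independent of $T$. These facts transfer Theorems~\ref{t4} and~\ref{t5}, as well as all upper bounds on $\BF$ in Theorem~\ref{t3}.

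It remains to transfer \eqref{null}. For a moment prior, $\BF^+=(1+\tau^2)^{-a}F_\pm$ according to the sign of the statistic, where $F_\pm=E\exp(\pm2\sqrt{xG_aG_b})$ with $G_a,G_b$ independent. We have $F_++F_-=2F$, and $F_+F_-\ge1$ by the Cauchy--Schwarz inequality. Hence
\[
|\log\BF^+-\log\BF|\le\log2+2\log F .
\]
By \eqref{null}, $\log F$ differs from the value of $\Phi$ at $v_0$ by $O_p(1+\sqrt L+L/\sqrt d)$. That value is at most $2v_0\le2s$, because $s^2=2\beta v_0^2$ and $\beta\ge\frac12$. Since $s^2\le2L+2L^2/d$, \eqref{null} holds for $\BF^+$, and so does Theorem~\ref{t3}. \qed

\end{document}
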